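\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lo}{\underline{\lambda}}
\newcommand{\hi}{\overline{\lambda}}

\title{A Short Proof for Optimal Anonymous Independent\\
Reward Schemes with Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform rewards agents according to the quality of their content and wants the largest expected total quality within an expected budget. For finitely many types and costs of the form $c(x)h(t)$ with $c$ convex and increasing, Chen, Tang, Wang, Xiao and Yang showed that the optimal anonymous independent reward scheme (AIRS) is given by a convex program, which they solved efficiently. We give a shorter, self-contained proof under the same assumptions. The convex program comes from averaging one payment inequality. Its solution comes from pricing each level of quality separately, as in the demand-profile method of nonlinear pricing. The proof needs no intermediate reward scheme, KKT conditions, duality theorem or ironed objective.
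\end{abstract}

\section{Introduction}

Platforms for user-generated content pay their creators in order to obtain better videos, articles and answers. A platform sees the quality of a submission but does not know how costly it was to make. A natural policy is to publish one function that turns quality into reward and to apply it to everybody. Chen, Tang, Wang, Xiao and Yang~\cite{chen} call this an \emph{anonymous independent reward scheme} (AIRS).

Their main result concerns $m$ types, costs $c(x)h(t)$ with $c$ convex and increasing, and a budget that must hold in expectation. It says that designing the optimal AIRS is equivalent to a convex program in $m$ variables, and that a step function attains the optimum. They go on to show that the solution is constant on blocks of types computable in $O(m)$ time. Given unit-time access to $c$, $c'$ and their inverses, the multiplier of the budget can then be located within an $\epsilon$ fraction of an explicit interval in $O(m\log\frac1\epsilon)$ time. These are Theorems 1--4 of the full version of~\cite{chen}, whose numbering we use.

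This paper proves the reduction, the characterization and the algorithmic guarantee from scratch. Three changes shorten the argument.
\begin{enumerate}
\item We bound the payment for each \emph{realization} of the agents' mixed strategies and then average. Chen et al.\ first build a second scheme with pure strategies, verify its incentives and budget, and compare it with a third. That intermediate scheme disappears.
\item We add up quality and payment over \emph{quality levels} instead of types. At each level a scheme selects one of $m+1$ fixed lines, and it cannot do better than the highest one. This replaces the case analysis of the KKT system.
\item We let the bisection prove that a multiplier exists. Neither a duality theorem nor monotonicity of spending in the multiplier is required.
\end{enumerate}

Section~\ref{sec:pre} states the model. Section~\ref{sec:airs} proves the equivalence with the convex program. Section~\ref{sec:sol} characterizes all optimal solutions of the program and gives the algorithm. The results of~\cite{chen} on NP-hardness and on other classes of schemes are separate from these, and we do not revisit them.

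\subsection{Related Work}

The closest work is~\cite{chen}, which contains the only proof for this model that we know. The convex program, the step function, the blocks and the bisection with its initial interval all appear there. The incentive calculation in our Lemma~\ref{lem:pay} is standard in screening~\cite{mussa,maskin} and is also used in~\cite{chen}, as is Jensen's inequality.

The usual alternative to a KKT analysis is ironing~\cite{myerson,toikka}. It has been applied to procurement with an ex post budget by Immorlica, Wu and Lucier~\cite{immorlica}, and with an ex ante budget by Eden et al.~\cite{eden}. On that route one defines a second, ironed problem, proves that it bounds the original on monotone allocations, solves it, and proves that the bound is tight at the solution. We meet the same blocks as ironing would, but have no second problem to compare with. Our bound is that a term is at most a maximum, and its equality case is the characterization.

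Treating each increment of quality as a separate market is the idea of the demand-profile method~\cite{goldman,wilson,johnson}; see~\cite{yang,concavity} for recent treatments. Our contribution is to use it for a short and complete solution of the budgeted problem, including costs with kinks and linear pieces. Algorithm~\ref{alg:scan} is the pool-adjacent-violators scan~\cite{ayer}, read as computing an upper envelope of lines. Mixing the two solutions at the ends of a Lagrangian search is also a known device; see, for example,~\cite{jain}.

\section{Preliminaries}\label{sec:pre}

The possible types are $t_1<\dots<t_m$, and $[m]=\{1,\dots,m\}$. Let $f_k\ge0$ be the expected number of agents of type $t_k$, with $f_m>0$. The agents need not be identically distributed. Producing quality $y\ge0$ costs such an agent $h_kc(y)$, where $h_k=h(t_k)$ and $h_1>\dots>h_m>0$.

The function $c:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is convex and strictly increasing, with $c(0)=0$. It is therefore continuous, and $c(y)\ge c(1)y$ for $y\ge1$. We do not assume that it is differentiable, and write $c'$ for its right derivative. This derivative is nondecreasing, is positive on $(0,\infty)$, and satisfies $c(y)=\int_0^yc'(s)\,ds$.

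An AIRS is a function $R:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$. A \emph{best action} of type $t_k$ is a maximizer of $R(y)-h_kc(y)$ over $y\ge0$. The platform has a budget $B>0$. It chooses $R$ and, for each type, a possibly random best action $X_k$, so as to maximize the \emph{gross product}:
\begin{equation}\label{P1}\tag{P1}
\max\ \sum_{k\in[m]}f_k\,\E[X_k]
\qquad\text{s.t.}\qquad
\sum_{k\in[m]}f_k\,\E[R(X_k)]\le B.
\end{equation}

Put $F_{m+1}=A_{m+1}=0$, and for $k\in[m]$ let
\[
F_k=\sum_{l\ge k}f_l,\qquad A_k=h_kF_k,\qquad \alpha_k=A_k-A_{k+1}>0.
\]
A \emph{profile} is a vector $x\in\mathbb R^m$ with $x_0\le x_1\le\dots\le x_m$, where always $x_0=0$. We define its value $V$ and its spending $C$ as follows; the second forms come from summation by parts.
\begin{equation}\label{eq:VC}
\begin{aligned}
V(x)&=\sum_{k\in[m]}f_kx_k=\sum_{k\in[m]}F_k\,(x_k-x_{k-1}),\\
C(x)&=\sum_{k\in[m]}\alpha_kc(x_k)=\sum_{k\in[m]}A_k\,\bigl(c(x_k)-c(x_{k-1})\bigr).
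\end{aligned}
\end{equation}
The function $V$ is linear and $C$ is convex.

\section{The Optimal AIRS}\label{sec:airs}

We first show that $C(x)$ is the least payment that induces the actions $x$. It is attained by the step function
\[
R_x(y)=\sum_{k\in[m]:\ x_k\le y}h_k\bigl(c(x_k)-c(x_{k-1})\bigr),
\]
which is the scheme $\hat R$ of~\cite{chen}.

\begin{lemma}\label{lem:pay}
\textup{(a)} If each $x_k$ is a best action of type $t_k$ under an AIRS $R$, then $x$ is a profile and $\sum_kf_kR(x_k)\ge C(x)$.

\textup{(b)} If $x$ is a profile, then each $x_k$ is a best action of type $t_k$ under the AIRS $R_x$, and $\sum_kf_kR_x(x_k)=C(x)$.
\end{lemma}

\begin{proof}
Write $\delta_k=c(x_k)-c(x_{k-1})$.

(a) Type $t_k$ does not gain by moving to $x_{k-1}$, and type $t_{k-1}$ does not gain by moving to $x_k$. Thus
\[
h_k\delta_k\le R(x_k)-R(x_{k-1})\le h_{k-1}\delta_k,
\]
on the left for $k\ge1$ and on the right for $k\ge2$. Since $h_{k-1}>h_k$, this forces $\delta_k\ge0$, so $x$ is a profile. Multiplying the left inequality by $F_k$ and summing gives $C(x)\le\sum_kf_kR(x_k)-F_1R(0)$, and $R(0)\ge0$.

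(b) We have $R_x\ge0$ and $R_x(x_k)=\sum_{l\le k}h_l\delta_l$, so the payment is $\sum_lF_lh_l\delta_l=C(x)$. Rounding an action down to the nearest of $x_0,\dots,x_m$ keeps its reward and does not raise its cost. At $x_j$, type $t_k$ has utility $\sum_{l\le j}(h_l-h_k)\delta_l$. The terms are nonnegative for $l\le k$ and nonpositive for $l>k$, so $j=k$ is best.
\end{proof}

The main theorem follows by taking an expectation.

\begin{theorem}\label{thm:main}
Problem~\ref{P1} and the convex program
\begin{equation}\label{P2}\tag{P2}
\max\ V(x)\qquad\text{s.t.}\qquad C(x)\le B,\quad 0\le x_1\le\dots\le x_m
\end{equation}
have equal optimal values. If $x$ is optimal for~\ref{P2}, then $R_x$ with the actions $X_k=x_k$ is optimal for~\ref{P1}.
\end{theorem}

\begin{proof}
Take a feasible solution of~\ref{P1}. By Lemma~\ref{lem:pay}(a), every realization of $X=(X_1,\dots,X_m)$ is a profile, and $\E[C(X)]\le B$. The mean $\bar x=\E[X]$ is finite because $c$ grows at least linearly. It is a profile, $V(\bar x)$ equals the gross product, and $C(\bar x)\le B$ by Jensen's inequality. Conversely, if $x$ is feasible for~\ref{P2}, then $R_x$ achieves gross product $V(x)$ within the budget by Lemma~\ref{lem:pay}(b).
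\end{proof}

\section{Solution Characterization and Algorithm}\label{sec:sol}

We now solve~\ref{P2}. To see the idea, charge $\lambda$ for each unit of money, and consider a thin layer $[s,s+ds]$ of quality. If the types $t_k,\dots,t_m$ supply this layer, it adds $F_k\,ds$ to $V$ and $A_kc'(s)\,ds$ to $C$. So the platform would like to choose, at each $s$, the $k$ that maximizes $F_k-\lambda c'(s)A_k$. Because $c'$ is nondecreasing, these choices fit together into a profile.

\subsection{Solution Characterization}

For $k\in[m+1]$, consider the line $\ell_k(\theta)=F_k-\theta A_k$. Note that $\ell_{m+1}=0$. For $l<k$,
\begin{equation}\label{eq:cross}
\ell_k(\theta)-\ell_l(\theta)\ \text{ has the sign of }\ \theta-\avg(l,k),
\quad\text{where }\ \avg(l,k)=\frac{F_l-F_k}{A_l-A_k}\ge0.
\end{equation}
We call $\ell_k$ \emph{highest at $\theta$} if $\ell_k(\theta)=\max_l\ell_l(\theta)$. Algorithm~\ref{alg:scan} finds where each line is highest. We extend its output by $\theta_0=0$ and $\theta_{d+1}=\infty$.

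\begin{algorithm}[ht]
\caption{The upper envelope of the lines}\label{alg:scan}
\begin{algorithmic}
\State Start with an empty stack
\For{$k=1,\dots,m+1$}
  \While{the stack has two top entries $i<j$ and $\avg(i,j)>\avg(j,k)$}
    \State pop $j$
  \EndWhile
  \State push $k$
\EndFor
\State \textbf{return} the stack $1=k_0<\dots<k_d=m+1$ and $\theta_j=\avg(k_{j-1},k_j)$ for $j\in[d]$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:scan}
Algorithm~\ref{alg:scan} takes $O(m)$ time, and $\theta_1\le\dots\le\theta_d$. A line $\ell_k$ is highest at $\theta\ge0$ if and only if $k=k_j$ and $\theta_j\le\theta\le\theta_{j+1}$ for some $j\in\{0,\dots,d\}$.
\end{lemma}

\begin{proof}
Each index is pushed once and popped at most once, and the loop keeps the values of $\avg$ on consecutive stack entries sorted. A popped line $\ell_j$ is never highest, since by~\eqref{eq:cross} that would need $\avg(i,j)\le\theta\le\avg(j,k)$. For the remaining lines, $\ell_{k_j}(\theta)-\ell_{k_{j-1}}(\theta)$ has the sign of $\theta-\theta_j$. Hence $\ell_{k_j}(\theta)$ rises with $j$ while $\theta_j<\theta$, stays level while $\theta_j=\theta$, and then falls.
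\end{proof}

For $j\in[d]$, \emph{block $j$} is the set $\{k_{j-1},\dots,k_j-1\}$. The blocks partition $[m]$ and depend on neither $c$ nor $B$.

\begin{definition}
For $\lambda>0$, a profile is \emph{$\lambda$-balanced} if on each block $j$ it takes a single value $y_j$, and $y_j$ maximizes $\theta_jy-\lambda c(y)$ over $y\ge0$.
\end{definition}

The next lemma is the central step.

\begin{lemma}\label{lem:layer}
Let $x$ be $\lambda$-balanced. Every profile $z$ satisfies
\[
V(z)-\lambda C(z)\le V(x)-\lambda C(x),
\]
with equality if and only if $z$ is $\lambda$-balanced.
\end{lemma}

\begin{proof}
Put $z_{m+1}=\infty$. By~\eqref{eq:VC} and $\ell_{m+1}=0$,
\begin{equation}\label{eq:layer}
V(z)-\lambda C(z)
=\sum_{k=1}^{m+1}\int_{z_{k-1}}^{z_k}\ell_k\bigl(\lambda c'(s)\bigr)\,ds
\ \le\ \int_0^\infty\max_k\ell_k\bigl(\lambda c'(s)\bigr)\,ds.
\end{equation}
The right side does not depend on $z$. So it suffices to show that equality holds in~\eqref{eq:layer} exactly when $z$ is $\lambda$-balanced.

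Equality means that each $\ell_k$ is highest at $\lambda c'(s)$ for almost every $s\in(z_{k-1},z_k)$. We read this condition through Lemma~\ref{lem:scan}. For the popped indices $k$ it says $z_{k-1}=z_k$; that is, $z$ takes a single value $y_j$ on each block $j$. For the indices $k_0,\dots,k_d$ it says, with $y_0=0$ and $y_{d+1}=\infty$, that
\[
\theta_j\le\lambda c'\le\theta_{j+1}\quad\text{a.e.\ on }(y_j,y_{j+1}),\qquad j=0,\dots,d.
\]
As the $\theta_j$ are sorted, this is equivalent to having, for each $j\in[d]$, $\lambda c'\le\theta_j$ a.e.\ to the left of $y_j$ and $\lambda c'\ge\theta_j$ a.e.\ to its right. That is the condition for $y_j$ to maximize the concave function $\theta_jy-\lambda c(y)$.
\end{proof}

It remains to find a balanced profile that spends exactly $B$. Define $0<a\le b$ and $0<\lo\le\hi$ by
\[
c(a)=\frac B{A_1},\qquad c(b)=\frac B{A_m},\qquad
\lo=\frac{\theta_d}{c'(b)},\qquad \hi=\frac{\theta_d}{c'(a)}.
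\]
For $\lambda\in[\lo,\hi]$, let $x(\lambda)$ take on block $j$ the value
\begin{equation}\label{eq:inverse}
\inf\{y\ge0:\ c'(y)\ge\theta_j/\lambda\}.
\end{equation}
This value is at most $b$, is nondecreasing in $j$, and maximizes $\theta_jy-\lambda c(y)$. So $x(\lambda)$ is $\lambda$-balanced.

A \emph{bracket} is an interval $[\lambda^-,\lambda^+]\subseteq[\lo,\hi]$ together with a $\lambda^-$-balanced profile $x^-$ and a $\lambda^+$-balanced profile $x^+$, both in $[0,b]^m$, such that
\[
C(x^-)\ge B\ge C(x^+).
\]
The \emph{initial bracket} has the interval $[\lo,\hi]$. Its profile $x^+$ is $x(\hi)$, whose entries are at most $a$, so that $C(x^+)\le A_1c(a)=B$. Its profile $x^-$ is $x(\lo)$ with the last block raised to $b$. This is still $\lo$-balanced because $\lo c'(b)=\theta_d$, and $C(x^-)\ge A_mc(b)=B$.

To \emph{halve} a bracket, take its midpoint $\lambda$. If $C(x(\lambda))\ge B$, replace $(\lambda^-,x^-)$ by $(\lambda,x(\lambda))$; otherwise replace $(\lambda^+,x^+)$ by it. The result is again a bracket. Under repeated halving, the initial interval shrinks to a point, which we call $\lambda^*$.

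\begin{theorem}\label{thm:char}
Problem~\ref{P2} has an optimal solution. Its optimal solutions are exactly the $\lambda^*$-balanced profiles $x$ with $C(x)=B$.
\end{theorem}

\begin{proof}
By compactness, $x^-$ and $x^+$ converge along a subsequence of the brackets. Since $c$ is continuous, both limits are $\lambda^*$-balanced, one with $C\ge B$ and one with $C\le B$. The maximizers of a concave function form an interval, so every profile on the segment between the limits is $\lambda^*$-balanced. One of them, $x^*$, has $C(x^*)=B$. For any feasible $z$, Lemma~\ref{lem:layer} gives
\[
V(z)\le V(x^*)-\lambda^*\bigl(B-C(z)\bigr)\le V(x^*),
\]
with equality throughout if and only if $z$ is $\lambda^*$-balanced and $C(z)=B$.
\end{proof}

In particular, every optimal solution maximizes $V-\lambda^*C$ over all profiles, so $\lambda^*$ is an optimal multiplier for the budget.

\paragraph{Translation to the notation of Chen et al.}
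This paragraph only matches our statements with theirs. They write $\overline{\avg}(k)=\max_{l<k}\avg(l,k)$, let $\gamma(k)$ be the largest maximizing $l$, and let $S_B$ consist of $m+1$ and its iterates under $\gamma$. Since $\ell_{k_j}$ is highest at $\theta_j$, \eqref{eq:cross} gives $\avg(l,k_j)\le\theta_j$ for $l<k_j$, with equality exactly when $\ell_l$ is highest there too. By Lemma~\ref{lem:scan},
\[
\overline{\avg}(k_j)=\theta_j,\qquad \gamma(k_j)=k_{j-1},\qquad S_B=\{k_0,\dots,k_d\}.
\]
So $S_B$ is found in $O(m)$ time, which is their Theorem~3. By Theorem~\ref{thm:char}, an optimal profile is zero on the blocks with $\theta_j<\lambda^*c'(0)$. On each other block it is constant, and $\theta_j/\lambda^*$ is a subderivative of $c$ at its value. With these subderivatives, their equations for the multipliers of the order constraints read $\mu_k=\mu_{k+1}+\theta_j\alpha_k-f_k$ and $\mu_{m+1}=0$. On such a block the solution is $\mu_k=\ell_{k_j}(\theta_j)-\ell_k(\theta_j)$, which vanishes only at $k=\gamma(k_j)$. This is their Theorem~2. Finally, $[\lo,\hi]$ is the interval of their Lemma~8.\footnote{The numerator is printed there as $\overline{\avg}(\gamma(m+1))$. Their Theorem~2, from which it is derived, gives $\overline{\avg}(m+1)=\theta_d$.}

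\subsection{The Algorithm}

The algorithm stops the halving after finitely many steps. As in~\cite{chen}, we count as one step an arithmetic operation or an evaluation of $c$, $c^{-1}$, $c'$ or the inverse of $c'$, the last in the sense of~\eqref{eq:inverse}. Let $\OPT$ be the common optimal value of~\ref{P1} and~\ref{P2}.

\begin{algorithm}[ht]
\caption{Solving~\ref{P2} to precision $\epsilon$}\label{alg:solve}
\begin{algorithmic}
\State Run Algorithm~\ref{alg:scan} and form the initial bracket
\State Halve the bracket $\lceil\log_2(1/\epsilon)\rceil$ times
\State Choose $p\in[0,1]$ with $p\,C(x^-)+(1-p)\,C(x^+)=B$
\State \textbf{return} $\lambda=(\lambda^-+\lambda^+)/2$ and $x=p\,x^-+(1-p)\,x^+$
\end{algorithmic}
\end{algorithm}

The first sentence of the next theorem gives Theorem~4 of~\cite{chen}. The second is a small addition, which turns the accuracy of the multiplier into a guarantee for the scheme.

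\begin{theorem}\label{thm:alg}
For $0<\epsilon\le\frac12$, Algorithm~\ref{alg:solve} takes $O(m\log\frac1\epsilon)$ steps of the above kind, and $|\lambda-\lambda^*|\le\frac\epsilon2(\hi-\lo)$. Moreover, $R_x$ with the actions $x_k$ respects the budget and has gross product at least $\OPT-\epsilon(\hi-\lo)B$.
\end{theorem}

\begin{proof}
The preparation and each halving take $O(m)$ steps. The final interval contains $\lambda^*$ and has length at most $\epsilon(\hi-\lo)$. This proves the first claim.

The vector $x$ is a profile, and $C(x)\le B$ by convexity. Lemma~\ref{lem:layer}, with $z$ optimal, gives $\OPT\le V(x^\pm)+\lambda^\pm(B-C(x^\pm))$. Averaging these two bounds with weights $p$ and $1-p$, we get
\[
\OPT-V(x)\le(\lambda^+-\lambda^-)(1-p)\bigl(B-C(x^+)\bigr)\le\epsilon(\hi-\lo)B.
\]
Lemma~\ref{lem:pay}(b) now gives the second claim.
\end{proof}

\section{Conclusion}

For finitely many types and costs $c(x)h(t)$ with $c$ convex, the optimal AIRS rests on two inequalities. The payment bound of Lemma~\ref{lem:pay} yields the convex program after averaging. The level-by-level bound~\eqref{eq:layer} yields its solutions as the case of equality. The product form of the cost makes the same lines serve at every level, so that one scan is enough, and convexity puts the choices at different levels in the right order. For nonconvex costs those choices can conflict, and the argument does not apply.

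\begin{thebibliography}{99}

\bibitem{chen}
M.~Chen, P.~Tang, Z.~Wang, S.~Xiao and X.~Yang.
Optimal anonymous independent reward scheme design.
In \emph{Proceedings of IJCAI-22}, pages 165--171, 2022. Full version on arXiv, May 2022.

\bibitem{mussa}
M.~Mussa and S.~Rosen.
Monopoly and product quality.
\emph{Journal of Economic Theory}, 18(2):301--317, 1978.

\bibitem{maskin}
E.~Maskin and J.~Riley.
Monopoly with incomplete information.
\emph{RAND Journal of Economics}, 15(2):171--196, 1984.

\bibitem{myerson}
R.~B. Myerson.
Optimal auction design.
\emph{Mathematics of Operations Research}, 6(1):58--73, 1981.

\bibitem{toikka}
J.~Toikka.
Ironing without control.
\emph{Journal of Economic Theory}, 146:2510--2526, 2011.

\bibitem{immorlica}
N.~Immorlica, N.~Wu and B.~Lucier.
Maximal procurement under a budget.
arXiv:2404.15531, 2024.

\bibitem{eden}
A.~Eden, K.~Goldner, E.~Kerner and T.~Tsilivis.
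From welfare to utility: Generalized objectives in budget-feasible procurement.
arXiv:2607.00101, 2026.

\bibitem{goldman}
M.~B. Goldman, H.~E. Leland and D.~S. Sibley.
Optimal nonuniform prices.
\emph{Review of Economic Studies}, 51(2):305--319, 1984.

\bibitem{wilson}
R.~B. Wilson.
\emph{Nonlinear Pricing}.
Oxford University Press, 1993.

\bibitem{johnson}
J.~P. Johnson and D.~P. Myatt.
Multiproduct quality competition: Fighting brands and product line pruning.
\emph{American Economic Review}, 93(3):748--774, 2003.

\bibitem{yang}
F.~Yang.
Screening frontiers.
arXiv:2602.20087, 2026.

\bibitem{concavity}
\emph{Ironing without concavity}.
Preprint, arXiv:2612.15823, 2026.

\bibitem{ayer}
M.~Ayer, H.~D. Brunk, G.~M. Ewing, W.~T. Reid and E.~Silverman.
An empirical distribution function for sampling with incomplete information.
\emph{Annals of Mathematical Statistics}, 26(4):641--647, 1955.

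\bibitem{jain}
K.~Jain and V.~V. Vazirani.
Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation.
\emph{Journal of the ACM}, 48(2):274--296, 2001.

\end{thebibliography}
\end{document}
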